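\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\e}{{\mathbb{E}}}
\newcommand{\SRR}{\mathrm{SRR}}
\allowdisplaybreaks

\begin{document}

\title{Sharp Limits on Minimizing Age Via Cyclic Schedulers With Correlated Packet Drops and Unit Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When packet drops are independent, cyclic schedulers that interleave two sources uniformly achieve a lower weighted age of information (AoI) than probabilistic schedulers. We ask how large the gain of cyclic scheduling can be, and how much of it can be guaranteed, when the drops of each source form an arbitrary stationary process. Every transmission takes one slot, and the scheduler does not observe the channel. For $N$ sources, no such scheduler improves on the best probabilistic one by more than an explicit factor $\rho_N$, and cyclic schedulers come arbitrarily close to this factor. It equals $5/3$ for two sources and tends to $(e+1)/(e-1)$. For identical sources, $\rho_N$ is also the best worst-case ratio attainable without knowing the drop statistics. For two identical sources, we determine the least AoI under independent drops that is compatible with this ratio. Finally, for two sources whose drops have period at most $P$, the best uniform pattern loses a worst-case factor of $\Theta(\log P)$, even when it is tuned to the channel.
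\end{abstract}

\section{Introduction}
A monitor that follows several sources over one channel needs recent information from all of them. The usual measure of this is the age of information (AoI), the time since the newest delivered update of a source was generated, averaged over time and weighted across the sources \cite{survey}. Without acknowledgments, the order of transmissions has to be chosen in open loop. A \emph{cyclic} scheduler repeats a fixed pattern. A \emph{probabilistic generate-at-will} (P-GAW) scheduler draws the source of each transmission independently from a fixed distribution.

The comparison between the two has been studied mainly for drops that are absent or independent. For independent drops and unit service times, the best P-GAW scheduler is within a factor of $2$ of every scheduler, even one with feedback \cite{kadota}. A lower bound specific to zero feedback is given in \cite{zhu}, and cyclic designs appear in \cite{eywa,gau,massive}. Work on Markov channels, such as \cite{yao,wang}, lets the scheduler adapt to observations. Work on adversarial channels \cite{adv} compares against a benchmark that knows the channel realization.

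Our starting point is the work of Liyanaarachchi, Ulukus and Akar \cite{src}. For two sources with independent drops, they arrange the transmissions as uniformly as possible and then search over the ratio of the two frequencies. They argue that the result is within any $\epsilon$ of the best cyclic scheduler, and in their experiments it outperforms P-GAW.

In this paper, we remove the independence assumption and allow any stationary drop process. We keep heterogeneous weights and drop statistics. Unlike \cite{src}, which also treats random service times, we assume throughout that a transmission takes one slot, as in \cite{eywa} and in part of the experiments of \cite{src}. For $N\geq 2$ sources, let
\begin{align}
\kappa_N=\Big(1-\frac1N\Big)^N,\qquad \rho_N=\frac{1+\kappa_N}{1-\kappa_N}.
\end{align}
Our contributions are the following:
\begin{itemize}
\item An open-loop scheduler that knows the drop statistics can improve on the best P-GAW scheduler by at most the factor $\rho_N$. This is tight for every $N$ (Theorem~\ref{thm:gain}).
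\item For identical sources, no open-loop scheduler that is fixed before the drop statistics are known has a worst-case ratio below $\rho_N$, and P-GAW attains it (Theorem~\ref{thm:minimax}).
\item For two identical sources, we find a scheduler that has the optimal ratio $5/3$ and, among all schedulers with this ratio, is best for every independent drop probability. For a fixed drop probability, being within $\epsilon$ of the optimum under independent drops costs a worst-case ratio of order $1/\epsilon$ (Theorem~\ref{thm:price}).
\item For two sources with drops of period at most $P$, the best uniform pattern can be worse than a fair coin by a factor of order $\log P$, and its loss is never of larger order (Theorem~\ref{thm:uniform}).
\end{itemize}

Some of the ideas are borrowed. The danger that periodic sampling locks onto a periodic process is well known \cite{pasta}, and the scheduler of Theorem~\ref{thm:price} is a form of stratified sampling \cite{cochran}. Inequality \eqref{eq:kernel} is in the spirit of Wiener's lemma for nonnegative positive definite functions \cite{logan}. Conditioning on events invariant under high powers of the shift is a standard device in ergodic Ramsey theory \cite{furst}.

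\section{System Model}
Sources $S_1,\dots,S_N$ have positive weights $w_i$ that sum to one. Slot $t\in\mathbb Z$ is the interval $[t,t+1)$. In each slot, one source sends a fresh sample. If it is delivered, the AoI of that source drops to $1$ at the end of the slot.

The \emph{channel} of $S_i$ is a stationary binary process that marks each slot as good or bad. A packet of $S_i$ is delivered exactly when its slot is good. The channels of different sources may be dependent. Independent drops are the case where the marks are i.i.d. A \emph{periodic channel} is a periodic sequence of marks, not all bad, with a uniformly random phase.

A \emph{scheduler} is a stationary sequence $X_t\in\{1,\dots,N\}$ that is independent of the channels. It may be designed using their laws, but it knows nothing about their realizations, including any phase. A cyclic scheduler is a pattern with a uniformly random phase. The P-GAW scheduler $\mathrm P_\eta$ is i.i.d.\ with law $\eta$, and $\mathrm P_{\rm u}$ denotes the one with $\eta_i=1/N$.

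Let $\Delta_i(X)$ be the mean AoI of $S_i$, let $\Delta^w(X)=\sum_iw_i\Delta_i(X)$, and let $\Delta^*=\inf_X\Delta^w(X)$. We consider only systems with $\Delta^*<\infty$. A system is \emph{symmetric} if the weights are equal and all channels have the same law. The \emph{worst-case ratio} of a scheduler is
\begin{align}
R(X)=\sup_{\text{symmetric systems}}\frac{\Delta^w(X)}{\Delta^*}.
\end{align}

\section{AoI Analysis}
For a finite set $A$ of slots, define the miss probabilities
\begin{align*}
m_i(A)=\Pr(X_t\neq i\ \ \forall t\in A),\quad \bar m(A)=\frac1N\sum_i m_i(A).
\end{align*}
At the start of a slot, the AoI is one plus the number of consecutive preceding slots without a delivery. It then grows by $1/2$ on average during the slot. Hence, if $A_n$ is the set of good slots of $S_i$ in $\{1,\dots,n\}$,
\begin{align}
\Delta_i(X)=\frac32+\sum_{n\geq1}\e[m_i(A_n)].\label{eq:age}
\end{align}

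\begin{remark}
Our lower bounds also cover nonstationary open-loop schedules. Shift such a schedule by a uniform element of $\{1,\dots,T\}$ and take a weak limit along a subsequence of $T$. The limit $\bar X$ is stationary and does not depend on the channel. Each term of \eqref{eq:age} is nonnegative and involves finitely many slots. By Fatou's lemma, the upper limit of the time-averaged expected weighted AoI is at least $\Delta^w(\bar X)$.
\end{remark}

The first lemma compares two schedulers on all channels at once.

\begin{lemma}\label{lem:compare}
Let $0<\kappa<1$ and $\mu\geq0$. Suppose that $\Pr(X_0=i)\leq\mu$, and that the miss probabilities of another scheduler $X'$ satisfy $m_i'(A)\leq\kappa^{\mu|A|}$ for all finite $A$. Then, on every channel,
\begin{align*}
\Delta_i(X')\leq\frac{1+\kappa}{1-\kappa}\,\Delta_i(X).
\end{align*}
\end{lemma}
\begin{proof}
Write $\rho=(1+\kappa)/(1-\kappa)$. We first show that all real numbers $y_1,\dots,y_T$ satisfy
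\begin{align}
\sum_{s,t}\kappa^{|y_s-y_t|}\leq\rho\sum_{s,t}\big(1-|y_s-y_t|\big)^+.\label{eq:kernel}
\end{align}
Take $\omega$ uniform on $[0,1)$, put $z_t=\lfloor y_t+\omega\rfloor$, and let $n_k$ count the indices $t$ with $z_t=k$. The variable $|z_s-z_t|$ has mean $|y_s-y_t|$ and vanishes with probability $(1-|y_s-y_t|)^+$. By Jensen's inequality and $2n_kn_l\leq n_k^2+n_l^2$, the left side of \eqref{eq:kernel} is at most
\begin{align*}
\e\sum_{k,l}\kappa^{|k-l|}n_kn_l\leq\rho\,\e\sum_kn_k^2=\rho\sum_{s,t}\Pr(z_s=z_t),
\end{align*}
which is the right side.

Now apply \eqref{eq:kernel} to $y_t=\mu|A_t|$, take expectations, divide by $T$, and let $T\to\infty$. Stationarity of the channel and monotone convergence give
\begin{align*}
1+2\sum_{n\geq1}\e\big[\kappa^{\mu|A_n|}\big]\leq\rho\Big(1+2\sum_{n\geq1}\e\big[(1-\mu|A_n|)^+\big]\Big).
\end{align*}
The union bound gives $m_i(A)\geq(1-\mu|A|)^+$. By \eqref{eq:age}, we obtain $\Delta_i(X')-1\leq\rho(\Delta_i(X)-1)$, which implies the claim.
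\end{proof}

The second lemma builds a bad channel from a single set of slots. Call a set of $N$ nonnegative integers \emph{$b$-spread} if its residues modulo $Nb$ are $0,b,\dots,(N-1)b$. Let $C_b$ be the cyclic scheduler that gives each source $b$ consecutive slots in turn, so that $C_1$ is round robin. Whatever its phase, $C_b$ serves every source once on every translate of a $b$-spread set. We write $\sigma$ for the shift of the sequence $X$.

\begin{lemma}\label{lem:cluster}
Let $X$ be a scheduler, let $A$ be $b$-spread, and put $m=\bar m(A)$. For every $\epsilon>0$, there is a symmetric system in which
\begin{align*}
\Delta^w(X)\geq\Big(\frac{1+m}{1-m}-\epsilon\Big)\Delta^w(C_b).
\end{align*}
\end{lemma}
\begin{proof}
Note that $m\leq1-1/N$. Fix positive integers $L$ and $G>D$, where $D=L+\max A$. Let $V_j$, $j\in\mathbb Z$, be i.i.d.\ and uniform on $\{0,\dots,L-1\}$. For all sources, the good slots are the \emph{clusters} $jG+V_j+A$. A uniform shift modulo $G$ makes this channel stationary. Since schedulers are stationary and independent of the channel, we may set the shift to zero and average the expected AoI over $[0,G)$.

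Under $C_b$, every source has a delivery in every cluster. Its deliveries are at most $G+D$ slots apart, so
\begin{align}
\Delta^w(C_b)\leq1+(G+D)/2.\label{eq:informed}
\end{align}
Under $X$, let $J_i$ be the number of consecutive clusters, counted backwards from cluster $0$, in which $S_i$ is not served. At time $D+x$ with $0\leq x<G-D$, the AoI of $S_i$ is at least $x+GJ_i$. Integrating over $x$ gives
\begin{align}
\Delta_i(X)\geq\frac{(G-D)^2}{2G}\big(1+2\e[J_i]\big).\label{eq:blind}
\end{align}

Let $F_i$ be the indicator that $X_t\neq i$ for all $t\in A$, and let $F_{i,L}=L^{-1}\sum_{v=0}^{L-1}F_i\circ\sigma^v$. By the mean ergodic theorem, there are $\sigma$-invariant functions $\bar F_i$ with values in $[0,1]$ and mean $m_i(A)$ such that $\delta_L=\max_i\e|F_{i,L}-\bar F_i|\to0$. Given $X$, the clusters are missed independently. Thus,
\begin{align*}
\Pr(J_i\geq k)=\e\prod_{j=0}^{k-1}F_{i,L}\circ\sigma^{-jG}\geq\e[\bar F_i^k]-k\delta_L .
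\end{align*}
By Jensen's inequality, the average of the right side over $i$ is at least $m^k-k\delta_L$. For any $k_0$, \eqref{eq:informed} and \eqref{eq:blind} now yield
\begin{align*}
\liminf_{G\to\infty}\frac{\Delta^w(X)}{\Delta^w(C_b)}\geq1+2\sum_{k=1}^{k_0}(m^k-k\delta_L).
\end{align*}
Choose $k_0$ large, then $L$, and then $G$.
\end{proof}

\begin{remark}\label{rem:rate}
The channel in this proof drops almost every packet, but Lemma~\ref{lem:cluster} holds with any prescribed drop probability $p\in(0,1)$. Use that channel with probability $p/(1-N/G)$, and otherwise make all slots good. The mean AoI is affine in this mixture. The second component adds at most $1+Nb/2$ to the AoI of $C_b$, which is negligible as $G\to\infty$.
\end{remark}

\section{Minimizing the Weighted AoI}
We first find the largest gain over P-GAW that is available to a scheduler that knows the drop statistics.

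\begin{theorem}\label{thm:gain}
For every scheduler $X$, there is a distribution $\eta$, depending only on the frequencies $\mu_i=\Pr(X_0=i)$, such that
\begin{align*}
\Delta_i(\mathrm P_\eta)\leq\rho_N\,\Delta_i(X)
\end{align*}
for all sources and all stationary channels. Consequently, $\inf_\eta\Delta^w(\mathrm P_\eta)\leq\rho_N\Delta^*$. Conversely, for every $\epsilon>0$, there is a symmetric system in which $\Delta^w(\mathrm P_\eta)\geq(\rho_N-\epsilon)\Delta^w(C_1)$ for all $\eta$.
\end{theorem}
\begin{proof}
The function $\mu\mapsto1-\kappa_N^{\mu}$ is concave, so
\begin{align*}
\sum_i\big(1-\kappa_N^{\mu_i}\big)\leq N\big(1-\kappa_N^{1/N}\big)=1.
\end{align*}
Hence, there is a distribution with $\eta_i\geq1-\kappa_N^{\mu_i}$ for all $i$. Its miss probabilities are $(1-\eta_i)^{|A|}\leq\kappa_N^{\mu_i|A|}$, and Lemma~\ref{lem:compare} applies.

For the converse, \eqref{eq:age} shows that $\Delta_i(\mathrm P_\eta)$ is a convex function of $\eta_i$. Therefore, $\mathrm P_{\rm u}$ is the best P-GAW scheduler in every symmetric system. Apply Lemma~\ref{lem:cluster} to $\mathrm P_{\rm u}$ and the $1$-spread set $\{0,\dots,N-1\}$, for which $m=\kappa_N$.
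\end{proof}

\section{Optimality Without the Drop Statistics}
A fixed cyclic scheduler has $R(X)=\infty$. Indeed, if one slot per cycle is good, then all deliveries belong to a single source. Randomization avoids this, and one might hope for a randomized schedule with a better guarantee than P-GAW. We show that there is none.

\begin{theorem}\label{thm:minimax}
Every scheduler has $R(X)\geq\rho_N$, and $R(\mathrm P_{\rm u})=\rho_N$.
\end{theorem}
\begin{proof}
Since $\mathrm P_{\rm u}$ is the best P-GAW scheduler in symmetric systems, Theorem~\ref{thm:gain} gives $R(\mathrm P_{\rm u})\leq\rho_N$. For the lower bound, by Lemma~\ref{lem:cluster}, it suffices to find spread sets with $\bar m(A)$ arbitrarily close to, or above, $\kappa_N$.

Fix $\delta>0$. Let $f_i$ be the indicator of $X_0\neq i$. Let $h_{i,k}$ be its conditional expectation given the events invariant under $\sigma^{N^k}$. These families of events increase with $k$, so $(h_{i,k})_k$ is a bounded martingale and converges in $L^1$. Choose $k$ with $\e|h_{i,k+1}-h_{i,k}|\leq\delta$ for all $i$, and put $b=N^k$.

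Let $U_0,\dots,U_{N-1}$ be i.i.d.\ and uniform on $\{0,\dots,L-1\}$. The random set $A=\{lb+NbU_l:0\leq l<N\}$ is $b$-spread. Averaging over $A$, and applying the mean ergodic theorem to $\sigma^{Nb}$, we get
\begin{align*}
\e[m_i(A)]&=\e\prod_{l=0}^{N-1}\Big(\frac1L\sum_{u=0}^{L-1}f_i\circ\sigma^{lb+Nbu}\Big)\\
&\xrightarrow[L\to\infty]{}\ \e\prod_{l=0}^{N-1}h_{i,k+1}\circ\sigma^{lb}\ \geq\ \e[h_{i,k}^N]-N\delta.
\end{align*}
The inequality uses $h_{i,k}\circ\sigma^b=h_{i,k}$ and the fact that all factors lie in $[0,1]$. Since $\sum_ih_{i,k}=N-1$, Jensen's inequality gives $N^{-1}\sum_ih_{i,k}^N\geq\kappa_N$. For large $L$, some realization of $A$ therefore has $\bar m(A)\geq\kappa_N-(N+1)\delta$.
\end{proof}

By Remark~\ref{rem:rate}, the lower bound holds even if the scheduler is told the drop probability.

P-GAW is not the only scheduler with the optimal ratio. For $N=2$, we now determine how much of the gain of \cite{src} such a scheduler can keep. In the symmetric system with independent drops of probability $p\in[0,1)$, define the excess AoI
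\begin{align*}
e_p(X)=\Delta^w(X)-\frac{2}{1-p}.
\end{align*}
The proof below shows that $e_p\geq0$, with equality for round robin, and \eqref{eq:age} gives $e_p(\mathrm P_{\rm u})=1/2$.

Define \emph{shuffled round robin}, $\SRR_k$, as follows. Time is cut into frames of $2k$ slots with a uniformly random phase. Within a frame, the two sources alternate, and an independent fair coin decides which one starts.

\begin{theorem}\label{thm:price}
Let $N=2$ and $p\in[0,1)$.
\begin{enumerate}
\item[(a)] Every scheduler with $R(X)=5/3$ has $e_p(X)\geq(1-p)/8$. The scheduler $\SRR_1$ has ratio $5/3$ and attains this bound for all $p$.
\item[(b)] Every scheduler has $R(X)\geq(1-p)^2/(24\,e_p(X))$. Conversely, $e_p(\SRR_k)\leq1/(8k)$ and $R(\SRR_k)\leq7k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $Z_t=1$ if $X_t=1$ and $Z_t=-1$ otherwise, and let $W_n=Z_1+\dots+Z_n$. Averaged over the two sources, the $n$th term of \eqref{eq:age} is
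\begin{align*}
a_n=\tfrac12\,\e\big[p^{(n+W_n)/2}+p^{(n-W_n)/2}\big].
\end{align*}
For odd $n$, we have $|W_n|\geq1$. For even $n$, the number $W_n/2$ is an integer, and $\cosh(lx)-1\geq l^2(\cosh x-1)$ for integers $l$. These two facts give
\begin{align*}
a_{2j+1}\geq p^j\frac{1+p}{2},\quad a_{2j}\geq p^j+p^{j-1}\frac{(1-p)^2}{8}\e[W_{2j}^2],
\end{align*}
for $j\geq0$ and $j\geq1$, respectively. The case $p=0$ follows by continuity. Summing over $n$,
\begin{align}
e_p(X)\geq\frac{(1-p)^2}{8}\sum_{j\geq1}p^{j-1}\e[W_{2j}^2],\label{eq:excess}
\end{align}
with equality if $|W_n|\leq2$ for all $n$.

This condition holds for $\SRR_k$. Moreover, $|W_{2j}|=2$ exactly when the window starts an odd number of slots into a frame, ends in another frame, and the coins of these two frames differ. This has probability $\frac14\min(1,j/k)$, so $\e[W_{2j}^2]=\min(1,j/k)$. Hence, $e_p(\SRR_1)=(1-p)/8$ and $e_p(\SRR_k)\leq1/(8k)$.

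(a) The miss probability of $\SRR_1$ is at most $2^{-|A|}$. Indeed, given the phase, it is zero if $A$ contains a whole frame and equals $2^{-|A|}$ otherwise. By \eqref{eq:age}, $\SRR_1$ is at least as good as $\mathrm P_{\rm u}$ on every channel. Theorem~\ref{thm:minimax} then gives $R(\SRR_1)=5/3$.

Now suppose that $R(X)=5/3$, and let $c(d)=\e[Z_0Z_d]$. For $d\geq1$, the set $\{0,d\}$ is $d$-spread and has $\bar m=(1+c(d))/4$. Lemma~\ref{lem:cluster} forces $\bar m\leq1/4$, that is, $c(d)\leq0$. Therefore,
\begin{align*}
0\leq\e[W_n^2]=n-2\sum_{d=1}^{n-1}(n-d)|c(d)|.
\end{align*}
Dividing by $n$ and letting $n\to\infty$ gives $\sum_{d\geq1}|c(d)|\leq1/2$. Substituting this back gives $\e[W_n^2]\geq n-(n-1)=1$, and \eqref{eq:excess} proves the bound.

(b) Let $\beta=\Pr(X_0=X_1)$. The first term of \eqref{eq:excess} gives $e_p(X)\geq(1-p)^2\beta/2$. Consider the channel in which every second slot is good, where $C_2$ has AoI $3$. With probability at least $1-(n-1)\beta$, $X$ alternates throughout a window of $n$ slots, and then one source has no delivery in it. Thus,
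\begin{align*}
\Delta^w(X)\geq\frac12\sum_{n\geq1}\big(1-(n-1)\beta\big)^+\geq\frac1{4\beta},
\end{align*}
and $R(X)\geq1/(12\beta)$, as required.

Finally, a set $A$ meets at least $|A|/(2k)$ frames of $\SRR_k$. In each of them, independently, a given source misses $A$ with probability at most $1/2$. Lemma~\ref{lem:compare} with $\mu=1$ and $\kappa=2^{-1/(2k)}$ gives $R(\SRR_k)\leq\coth(\ln2/(4k))\leq1+4k/\ln 2\leq7k$.
\end{proof}

\section{Suboptimality of the Uniform Patterns}
The scheduler of \cite{src} is not a fixed pattern, since its frequencies are optimized. We now show that this freedom is not enough, even if the optimization uses the true drop statistics.

Let $N=2$. The hierarchical spreading in \cite[Algorithm~1]{src} is the continued fraction construction of a \emph{uniform} pattern, in which windows of equal length contain the same number of $S_1$ slots up to one. These patterns are the codings of rational rotations \cite[Ch.~2]{lothaire}. With a random phase, the one with $S_1$ frequency $\theta$ is
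\begin{align*}
U_\theta:\quad X_t=1\iff(\omega+t\theta)\bmod1\in[0,\theta),
\end{align*}
where $\omega$ is uniform on $[0,1)$. We write $\|x\|$ for the distance from $x$ to the nearest integer, and $H_n=\sum_{j\leq n}1/j$.

\begin{theorem}\label{thm:uniform}
Let $N=2$.
\begin{enumerate}
\item[(a)] For every $K\geq1$, there is a symmetric system with a periodic channel of period at most $4K^4$ in which every $\theta\in(0,1)$ satisfies
\begin{align*}
\Delta^w(U_\theta)\geq\frac{H_K-4}{320}\,\Delta^w(\mathrm P_{\rm u}).
\end{align*}
\item[(b)] If both channels are periodic with periods at most $P$, then for all weights,
\begin{align*}
\inf_{\theta\text{ rational}}\Delta^w(U_\theta)\leq(1+24H_{48P})\,\Delta^*.
\end{align*}
\end{enumerate}
Hence, on channels of period at most $P$, the worst-case loss of the best uniform pattern is $\Theta(\log P)$ as $P\to\infty$.
\end{theorem}
\begin{proof}
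Let $S_i$ have a channel of period $P_i$, with good slots $t_k$ and gaps $g_k=t_{k+1}-t_k$. At time $t_k+1+x$, $0\leq x<g_k$, its AoI is $1+x$ plus $g_{k-n}$ for each $n\geq1$ such that all of $t_{k-n+1},\dots,t_k$ are missed. With $k$ ranging over one period and $B_i=\sum_kg_k^2/(2P_i)\geq1/2$, this gives
\begin{align}
\Delta_i=1+B_i+\frac1{P_i}\sum_{k}\sum_{n\geq1}g_kg_{k-n}\,m_i(\{t_{k-n+1},\dots,t_k\}).\label{eq:gaps}
\end{align}
If every $n$ consecutive good slots are missed with probability at most $\phi(n)$, then $2g_kg_{k-n}\leq g_k^2+g_{k-n}^2$ implies
\begin{align}
\Delta_i\leq1+B_i\Big(1+2\sum_{n\geq1}\phi(n)\Big).\label{eq:phi}
\end{align}

(a) Both sources use the following channel. Its period has $K$ segments, and segment $d$ consists of $n_d=2K\lceil K^2/d^2\rceil$ gaps of length $d$. Then,
\begin{align*}
n_d\geq2K,\qquad 2K^3\leq n_dd^2\leq4K^3 .
\end{align*}
The period $P_0$ is at most $4K^4$, and $B_i\leq2K^4/P_0$. By \eqref{eq:phi} with $\phi(n)=2^{-n}$,
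\begin{align}
\Delta^w(\mathrm P_{\rm u})\leq1+3B_i\leq5B_i\leq10K^4/P_0.\label{eq:coin}
\end{align}

Fix $\theta$, and let $S_i$ be a source of frequency at most $1/2$. Fix $n\leq K$, and call $d\leq K$ \emph{resonant} if $\|d\theta\|\leq1/(4n)$. Cut the circle into $4n$ equal arcs. One of them contains at least $(K+1)/(4n)$ of the points $0,\theta,\dots,K\theta$. Taking differences, we find at least $K/(4n)-1$ resonant values of $d$.

Consider $n$ slots with a resonant spacing $d$. The phases $\omega$ for which $S_i$ is served in one of them form a union of $n$ arcs. Each has length at most $1/2$ and is displaced from the previous one by $\|d\theta\|$. The union has measure at most $3/4$, so the miss probability is at least $1/4$.

There are $n_d-n\geq n_d/2$ indices $k$ for which $g_{k-n},\dots,g_k$ all lie in segment $d$. Together, they contribute at least $n_dd^2/8\geq K^3/4$ to the double sum in \eqref{eq:gaps}. Summing over the resonant $d$ and over $n$,
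\begin{align*}
P_0\Delta_i(U_\theta)\geq\frac{K^3}{4}\sum_{n=1}^K\Big(\frac K{4n}-1\Big)=\frac{K^4}{16}(H_K-4).
\end{align*}
Since $\Delta^w\geq\Delta_i/2$, comparison with \eqref{eq:coin} proves (a).

(b) Let $\mathcal T$ be the open set of $\theta\in(1/3,2/3)$ with $\|2P_i\theta\|>1/24$ for $i=1,2$. Its measure is at least $1/3-2/12=1/6$. For $\theta\in\mathcal T$, the arc that serves $S_1$ contains $[0,1/3)$, and the arc that serves $S_2$ contains $[2/3,1)$.

We first show that $48P$ consecutive good slots of $S_i$ are never all missed. They include $t+jP_i$, $0\leq j<48$, for some $t$. If $\|P_i\theta\|\leq1/3$, the corresponding points move around the circle in equal steps of size between $1/48$ and $1/3$. Otherwise, the points with even $j$ move in equal steps of size between $1/24$ and $1/3$. In both cases, they meet every half-open arc of length $1/3$.

Next, take $(\omega,\theta)$ uniform on $[0,1)^2$. The points $\omega+t\theta \bmod 1$, $t\in\mathbb Z$, are then uniform and pairwise independent. By Chebyshev's inequality, any $n$ of them avoid a fixed arc of length $1/3$ with probability at most $2/n$. Conditioning on $\theta\in\mathcal T$ raises this to at most $12/n$.

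For $\theta$ uniform on $\mathcal T$, we may therefore use \eqref{eq:phi} with $\phi(n)=12/n$ for $n<48P$ and $\phi(n)=0$ otherwise. By \eqref{eq:gaps}, $\Delta^*\geq\sum_iw_i(1+B_i)$. Thus, the average of $\Delta^w(U_\theta)$ over $\mathcal T$ is at most $(1+24H_{48P})\Delta^*$. On $\mathcal T$, \eqref{eq:gaps} is a finite sum of continuous functions of $\theta$, so the infimum over rational $\theta$ obeys the same bound.
\end{proof}

\section{Numerical Results}
The values in this section come from the closed forms above. For $N=2,3,4,5,6$, the constant $\rho_N$ is $1.667$, $1.842$, $1.926$, $1.975$ and $2.007$, and it increases to $2.164$. Thus, the factor of $2$ that P-GAW guarantees under independent drops \cite{kadota} fails under correlated drops for $N\geq6$, already against round robin.

Table~\ref{tab:two} shows two identical sources with $p=0.9$, an operating point used in \cite{src}. Round robin, which is the optimal uniform pattern here, gains $0.5$ slots over P-GAW but has no worst-case guarantee. Shuffling each pair of slots keeps $97.5\%$ of this gain and restores the optimal ratio. By Theorem~\ref{thm:price}, no scheduler with that ratio keeps more.

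\begin{table}[h]
\centering
\caption{Two identical sources with unit service times.}
\label{tab:two}
\begin{tabular}{lcc}
\hline
Scheduler & AoI, independent drops, $p=0.9$ & $R(X)$\\
\hline
Round robin & $20$ & $\infty$\\
$\SRR_1$ & $20.0125$ & $5/3$\\
P-GAW & $20.5$ & $5/3$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
For unit service times and stationary drops, the largest possible gain of open-loop scheduling over P-GAW is exactly $\rho_N$. For identical sources, the same constant is the best guarantee available without the drop statistics. For two sources, the uniform patterns of \cite{src} can lose an unbounded factor once the drops are correlated. For two identical sources, shuffled round robin has the optimal guarantee at the least possible cost under independent drops. We have not determined the corresponding constants for heterogeneous service times, or the analogue of Theorem~\ref{thm:price} for more than two sources.

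\end{document}
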